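# Monte Carlo dynamics of spatially coupled inference problems: an Adam–Gibbs inequality and the speed of the wave

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chain of Curie–Weiss models, Monte Carlo and mean-field iteration both leave the metastable state through a travelling wave. We show that disorder separates them. We study heat-bath dynamics for Ising inference problems with dense Gaussian observations, at the Bayes-optimal temperature, in the limit of large blocks. The dynamics starts from the signal, which is an equilibrium configuration. For every coupling geometry and all interaction orders, losing a fixed fraction of the initial correlation takes at least $c\exp(c/\sqrt{\mathcal S})$ sweeps, where $\mathcal S$ is the entropy per spin and $c$ depends only on that fraction. For a long $p$-spin chain with $p\ge3$, length $L$ and large range $w$, at a small distance $\delta$ below threshold, the relaxation time is $\exp[\Theta(L/(w\sqrt\delta))]$. State evolution needs only $O(L/(w\delta))$ iterations. Above threshold, on seeded chains of length of order $w/\delta$, every monotone annealing of the couplings meets a posterior whose relaxation time, at a small fixed accuracy, exceeds $\exp(c\delta^{-\alpha})$, for any given $\alpha<1/2$.

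## I. Introduction

Inference problems with a first order phase transition have a region in which the signal can be recovered in principle, but iterative algorithms stop in a metastable state. Spatial coupling removes this obstacle for message passing. Copies of the system are joined along a chain, a seed starts a front, and the front converts the whole chain [2–5].

Caltagirone, Franz, Morris and Zdeborová [1] studied this mechanism in a chain of Curie–Weiss models. There the heat-bath algorithm and variational Bayes obey the same equations, and the speed of the front is proportional to the free energy gap. They asked whether their conclusions hold in real inference problems, and pointed to disorder as the missing ingredient. For message passing the travelling wave survives [4]. We address the question for Monte Carlo, where it matters in two settings.

*Error correcting codes.* Sourlas proposed transmitting products of bits and decoding by simulated annealing [6]. Spatial coupling can remove the extensive barrier of such a code. One then wants to know how fast the sampler relaxes as the code approaches capacity.

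*Glasses.* At the Bayes-optimal temperature, the melting of the signal is the equilibrium dynamics of a glass [7]. The Adam–Gibbs scenario predicts a relaxation time that is exponential in an inverse power of the configurational entropy [8, 9]. The general rigorous lower bound is only linear in a static length [10].

Exponential lower bounds for mean-field glasses come from extensive barriers [11], which a coupled chain need not have. Heuristic analyses show that glassiness hampers sampling in uncoupled inference problems [12, 13], while annealing provably works in a range of high temperatures [14]. Kac glasses and glass surfaces have been studied heuristically [15, 16].

We prove an inequality of Adam–Gibbs type whose constants do not depend on the design (Theorem 1). We then determine the order of the speed of the Monte Carlo wave. It covers a distance of order $w\sqrt\delta$ per unit of $\ln t$ (Theorem 2). Finally we show that annealing the chain piece by piece does not avoid the slowdown (Theorem 3).

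The proofs average the autocorrelation over an exponential time of mean $e^u$. This average satisfies the fixed point equation of message passing, up to a nonnegative friction term that is quadratic in its $u$-derivative. Similar terms govern logarithmic relaxation in mode-coupling theory [17] and the heuristic computation of its exponents [18]. Here they appear in exact inequalities for Ising dynamics.

Sections II and III state the results. Section IV compares Monte Carlo with message passing. Sections V, VI and VII prove the three theorems, and Section VIII concludes.

## II. The inference problem

The signal $x\in\{\pm1\}^{Kn}$ is uniform and is divided into $K$ blocks of $n$ sites. A *design* assigns a strength $\lambda_A\ge0$ to each nonempty set $A$ of blocks. For every tuple $\mathbf i$ with one site in each block of $A$, we observe

$$y_{\mathbf i}=a_A\,x_{\mathbf i}+\text{standard Gaussian noise},\qquad a_A=(\lambda_An^{1-|A|})^{1/2},\qquad x_{\mathbf i}=\prod_{i\in\mathbf i}x_i .$$

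The noises are independent. The posterior is proportional to $e^{H(\sigma)}$, where $H=\sum_{A,\mathbf i}a_Ay_{\mathbf i}\sigma_{\mathbf i}$.

We write $R_z(v,v')=n^{-1}\sum_{i\in z}v_iv'_i$ for the overlap in block $z$. For $q\in[0,1]^K$ put

$$q^A=\prod_{z\in A}q_z,\qquad \xi(q)=\sum_A\lambda_Aq^A,\qquad s_z(q)=\partial\xi/\partial q_z .$$

Let $\psi(s)=\mathbb E\tanh(s+\sqrt s\,\mathsf N)$, with $\mathsf N$ standard normal. Then $\psi(0)=0$ and $0<\psi'\le1$. Message passing is described by the state evolution $q_z\leftarrow\psi(s_z(q))$, whose potential is

$$\Phi(q)=\sum_z\chi(q_z)-\xi(q),\qquad \chi(q)=\int_0^q\psi^{-1}.$$

The I-MMSE relation [19] gives $\chi(1)=2\ln2$.

In heat-bath dynamics, each spin is resampled at rate one from its conditional posterior law. We start from $\sigma(0)=x$ and define

$$\mathcal C_z(t)=\lim_n\mathbb E\,R_z(\sigma(0),\sigma(t)),\qquad \mathcal S=\lim_n\frac{\text{entropy of }x\text{ given }y}{Kn}.$$

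Limits are taken at fixed design, along any subsequence on which they exist. By Bayes' rule $x$ is a posterior sample, so $\mathcal C_z$ is the equilibrium autocorrelation.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$, such that every design satisfies*

$$\frac1K\sum_z\mathcal C_z(t)\ge1-\varepsilon\qquad\text{for all }t\le c\exp\big(c/\sqrt{\mathcal S}\big).$$

A design is a Sourlas code with energy $\xi(\mathbf 1)/K$ per bit, and the Shannon limit is $2\ln2$. Uniform annealing along the Nishimori line passes through the designs $\theta\xi$, $0\le\theta\le1$.

**Corollary.** *Suppose that $\xi(\mathbf 1)/K\le(1+\delta)2\ln2$ and $\mathcal S\le\delta$, where $\delta\le1/60$. In the design $(1-30\delta)\xi$, the codeword autocorrelation $\xi(\mathcal C(t))/\xi(\mathbf 1)$ is at least $0.9$ for $t\le c\exp(c/\sqrt\delta)$, with $c>0$ absolute. Between independent posterior samples, the mean codeword correlation is at most $0.1$.*

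## III. The spatially coupled chain

Fix $p\ge3$. Each position $z\in\{1,\dots,L\}$ now carries $p$ blocks $(z,1),\dots,(z,p)$. The windows are $W_r=\{r,\dots,r+w-1\}$ for $1\le r\le L-w+1$, and

$$\xi(q)=\sum_r\lambda_r\prod_{k=1}^p\Big(\frac1w\sum_{z\in W_r}q_{z,k}\Big)+\sum_{z,k}b_zq_{z,k}.$$

The $b_z$ describe a seed. All profiles below are symmetric in $k$, so we drop $k$ and divide $\Phi$ by $p$. With $Q_r$ the average of $q$ over $W_r$,

$$s_z=b_z+\frac1w\sum_{r:\,z\in W_r}\lambda_rQ_r^{p-1},\qquad \Phi=\sum_z\big(\chi(q_z)-b_zq_z\big)-\frac1p\sum_r\lambda_rQ_r^p .$$

The threshold of the uncoupled system is $\lambda_c=\min_{0<q\le1}p\chi(q)/q^p$. Thus $\varphi(q)=\chi(q)-\lambda_cq^p/p$ is nonnegative. It has a smallest positive zero $q_c\in(0,1)$, because $\chi(q)\ge q^2/2$ and $\chi'(1)=\infty$.

Since $\Phi$ is submodular, it has a smallest minimizer $q^*$, which is nondecreasing in the strengths [20]. It is a fixed point of state evolution. When the minimizer is unique, it is the equilibrium overlap [21]; we use this fact only for interpretation. The relaxation time at accuracy $\eta$ is

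$$\tau_\eta=\inf\Big\{t:\ \frac1w\sum_{z\in W_r}\mathcal C_z(t)\le Q_r^*+\eta\ \text{ for all }r\Big\}.$$

Just below $\lambda_c$ we have $q^*=0$ when $b=0$. The informative phase is then metastable, and the free ends of the chain start the wave. This is the disordered version of the experiment in [1].

**Theorem 2.** *Fix $p\ge3$ and $0<\eta\le q_c/16$. There are $c,C,\delta_0>0$ such that the following holds. Let $\lambda_r=\lambda_c-\delta$ and $b=0$, with $0<\delta<\delta_0$, $w\ge w_0(\delta)$ and $L\ge Cw/\delta$. Then*

$$c\,\frac{L}{w\sqrt\delta}\le\ln\tau_\eta\le C\,\frac{L}{w\sqrt\delta}.$$

*State evolution started at $q=\mathbf 1$ reaches $\max_zq_z\le\eta$ within $CL/(w\delta)$ iterations.*

Above $\lambda_c$, a decoder can weaken the data by adding noise and then restore them gradually, for example from left to right. An *annealing schedule* is a continuous, coordinatewise nondecreasing path $(\lambda_r(\theta),b_z(\theta))$, $0\le\theta\le1$, from zero to the true values. We take $L$ of order $w/\delta$, so that the termination cost is comparable to the bulk gap.

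**Theorem 3.** *Fix $p\ge3$, $B\ge1$ and $\gamma\in(0,1)$. There are $\eta,c,\delta_0>0$ such that the following holds for $0<\delta<\delta_0$ and every $w$. Let $w/\delta\le L\le Bw/\delta$, $\lambda_r=\lambda_c+\delta$ and $0\le b_z\le B\,\mathbf 1\{z\le Bw\}$. Suppose that $Q_r^*\ge q_c/2$ for at least half of the windows. Then every annealing schedule contains a design with*

$$\ln\tau_\eta\ge c\,\delta^{-\gamma/2}.$$

## IV. Message passing vs. Monte Carlo

We return to a general design. By reversibility, $\mathcal C_z(t)=\int e^{-\omega t}\rho_z(d\omega)$ for a probability measure $\rho_z$ on $[0,\infty)$. Its first two moments are at most one. Likewise

$$M_z(t):=s_z(\mathcal C(t))=\int e^{-\omega t}\mu_z(d\omega),\qquad \mu_z=\sum_{A\ni z}\lambda_A\,\mathrm{Law}\Big(\sum_{y\in A\setminus z}\omega_y\Big),$$

where the $\omega_y\sim\rho_y$ are independent.

Let $\mathsf T$ be exponential with mean one, and set

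$$q_z(u)=\mathbb E\,\mathcal C_z(e^u\mathsf T)=\int\frac{\rho_z(d\omega)}{1+\omega e^u},\qquad \hat s_z(u)=\mathbb E\,M_z(e^u\mathsf T).$$

The function $q_z$ decreases in $u$. These formulas give

$$1-q_z\le e^u,\qquad |q_z''|\le|q_z'|\le q_z. \tag{1}$$

Since $\mathcal C_z$ decreases,

$$1-e\big(1-q_z(\ln t)\big)\le\mathcal C_z(t)\le2q_z(\ln t),\qquad q_z(u)\le\mathcal C_z(t)+te^{-u}. \tag{2}$$

**Proposition 4.** *Let $\nu(a)=\min(a,a^{-1/2})$ and $N_z(u)=\int\nu(\omega e^u)\mu_z(d\omega)$. Then*

$$0\le q_z(u)-\psi(\hat s_z(u))\le C\big(N_z(u)^2+e^{-u}\big),$$

*where $C$ depends only on an upper bound for $s_z(\mathbf 1)$.*

The proof has three steps.

### A. Concentration at finite times

In this subsection and the next, constants may depend on the design and on the time horizon. By a gauge change we may take $x=\mathbf 1$.

Let $\partial_jf$ be half the difference between the values of $f$ at $\sigma_j=1$ and $\sigma_j=-1$, and let $h_j=\partial_jH$. The generator is $\mathcal Lf=\sum_j(\tanh h_j-\sigma_j)\partial_jf$, and $P_t=e^{t\mathcal L}$.

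Except with probability $e^{-cn}$, the noise lies in the convex set where all noise tensors have injective norm at most $C\sqrt n$. On this set the matrix $H_{jk}=\partial_j\partial_kH$ has bounded operator norm for every $\sigma$. The matrix $B_{jk}=\partial_j\tanh h_k$ satisfies

$$B_{jk}=H_{jk}\,\mathrm{sech}^2h_k+O(H_{jk}^2),\qquad |B_{jk}|\le C|H_{jk}|\,\mathrm{sech}^2h_k .$$

Hence $\|B\|\le C$ by Schur's test, and $\sum_kB_{jk}^2\cosh^2h_k\le C$.

We now use a gradient estimate in the manner of Bakry and Émery. For $g_j=\partial_jP_tf$,

$$(\partial_t-\mathcal L)g_j=-g_j+\sum_kB_{jk}(g_k-2\sigma_j\partial_kg_j),$$

$$\mathcal L(g_j^2)-2g_j\mathcal Lg_j\ge\sum_k\mathrm{sech}^2h_k\,(\partial_kg_j)^2 .$$

Completing the square in $\partial_kg_j$ gives $(\partial_t-\mathcal L)|g|^2\le C|g|^2$. Thus $\sup|\nabla P_tf|\le C\sup|\nabla f|$. The martingale variance formula and Duhamel's formula give two consequences.

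- (a) The variance of $f(\sigma(t))$, given the noise and $\sigma(0)$, is at most $C\sup|\nabla f|^2$.
- (b) Perturbing the fields $(h_j)$ by a vector of norm at most $a$ at all times changes $\mathbb Ef(\sigma(t))$ by at most $Ca\sup|\nabla f|$.

Let $F,F'$ each be one of the vectors $\sigma$ or $(\tanh h_j)_j$. Their Jacobians have bounded norm, and so does that of $P_tF$. For $s\le t$, (a) shows that $R_z(F(\sigma(t)),F'(\sigma(s)))$ is within $O(n^{-1/2})$ of $R_z(P_{t-s}F,F')$ evaluated at $\sigma(s)$. This last function has gradient $O(n^{-1/2})$, so (a) applies again. By (b), its mean is $O(n^{-1/2})$-Lipschitz in the noise on our convex set. Gaussian concentration now shows that all these two-time overlaps concentrate around their means.

Removing one spin changes the other fields by a vector of bounded norm. By (b), it does not change $\mathcal C$.

### B. One spin in a Gaussian bath

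We derive an equilibrium form of the dynamical cavity equations; compare [22, 23] for pair interactions.

Fix a site $i$ in block $z$, and write $H=H^{\rm cav}+\sigma_ih$. As a reference law, take three independent objects:

- the stationary dynamics of the system without $i$, with generator $\mathcal L$ and flip rates $c_j$;
- pure noise for the observations that involve $i$;
- a uniform spin $\sigma_i$ that flips at rate one.

At a fixed time, the true joint law of data and configuration has density $e^{\sigma_ih-M_z(0)/2}$ with respect to this law.

Replace the true flip rate of each $j\ne i$ by $c_je^{-\sigma_i\sigma_j\partial_jh}$. This preserves reversibility, and it does not change the limiting autocorrelation of $\sigma_i$. To see this, first change only the transitions with $|\partial_jh|\le n^{-1/3}$. The Dirichlet form $\mathcal E$ changes by a factor $1+o(1)$, and the transform of the autocorrelation is

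$$\sup_f\big\{2\mathbb E\sigma_if-\mathbb Ef^2-e^u\mathcal E(f)\big\}. \tag{3}$$

So its limit is unchanged. At stationarity, $|\partial_jh|>n^{-1/3}$ has superpolynomially small probability, so the remaining transitions do not matter.

On $[0,t]$, the modified process has path density

$$\exp\Big(\frac{\sigma_ih(0)+\sigma_ih(t)-M_z(0)}2-\int_0^t\Big[V-\frac{1+\sigma_i\tanh h}2\Big]ds\Big)\prod_{\text{flips of }i}\frac1{2\cosh h}, \tag{4}$$

where $\sigma_ih(s)$ is the product at time $s$, and

$$V=\sum_jc_j\big(e^{-\sigma_i\sigma_j\partial_jh}-1\big)=\tfrac12\sigma_i\mathcal Lh+\tfrac12\sum_jc_j(\partial_jh)^2+o(1).$$

Condition on the cavity system and its path. Within each block, the $\partial_jh$ are independent Gaussians with variance of order $1/n$. With subsection A, this gives $\sum_jc_j(\partial_jh)^2\to-M_z'(0)/2$.

The process $(h,\mathcal Lh)$ is conditionally Gaussian. Its covariances are polynomials in the overlaps of subsection A. By reversibility, their limits at time difference $s>0$ are $M_z(s)$, $M_z'(s)$ and $M_z''(s)$. Also $V\ge\frac12\sigma_i\mathcal Lh$, so (4) has bounded moments of every order. We may therefore pass to the limit in (4).

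Suppose first that $\mu_z=\sum_k\mu_k\delta_{\omega_k}$ is a finite sum. By Girsanov's formula, the limit of (4) is the density of the following process $(\sigma,Y)$. The modes $Y_k$ diffuse with generator

$$\sum_k\omega_k\big[\mu_k\partial_{Y_k}^2-(Y_k-\sigma\mu_k)\partial_{Y_k}\big],$$

and $\sigma$ is resampled at rate one in the field $h=\sum_kY_k$. In its reversible law, $\sigma$ is uniform and the $Y_k$ are independent $N(\sigma\mu_k,\mu_k)$ given $\sigma$. Its spin autocorrelation is $\mathcal C_z$.

The limit of (4) is continuous under weak convergence of $\mu_z$ with bounded second moment. It is therefore enough to prove Proposition 4 for this finite process.

### C. A test function

Now let $\mathcal L$ and $\mathcal E$ belong to $(\sigma,Y)$, and drop the index $z$. Put

$$\alpha_k=\frac1{1+\omega_ke^u},\qquad X=\sum_k\alpha_kY_k,\qquad \epsilon=\sum_k\alpha_k(1-\alpha_k)\mu_k\le N .$$

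Given $\sigma$, the variable $X$ is $N(\sigma\hat s,\hat s-\epsilon)$. Take $f=g(X)$, where $g(\cdot)=\mathbb E\tanh(\cdot+\sqrt\epsilon\,\mathsf N)$. Then $\mathbb E\sigma f=\psi(\hat s)$ and $e^u\mathcal E(f)=\epsilon\,\mathbb Eg'(X)^2$. The Nishimori identity and the Hermite expansion give

$$\psi(\hat s)=\mathbb E\tanh^2(X+\sqrt\epsilon\,\mathsf N)=\sum_{m\ge0}\frac{\epsilon^m}{m!}\,\mathbb E\,g^{(m)}(X)^2 .$$

So the value of (3) at $f$ is $\psi(\hat s)$ plus the terms with $m\ge2$. These are nonnegative and sum to $O(\epsilon^2)$. This proves the lower bound.

The supremum in (3) exceeds its value at $f$ by exactly $\|r\|_*^2=\langle r,(1-e^u\mathcal L)^{-1}r\rangle$, where

$$r=\sigma-f+e^u\mathcal Lf=\sigma-g(X)-g'(X)Z+\epsilon g''(X),\qquad Z=\sum_k(1-\alpha_k)(Y_k-\sigma\mu_k).$$

We may assume $u\ge0$. For $0\le j\le J=\lceil u\rceil$, let $\mathcal F_j$ be generated by the *slow* modes, those with $\omega_ke^u\le e^j$. Let $X_j$, $U_j$ and $V_j$ be the sums over slow modes of $\alpha_kY_k$, $(1-\alpha_k)Y_k$ and $(1-\alpha_k)\mu_k$.

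Given $\sigma$, the other modes add to $X$ a Gaussian whose mean, variance and covariance with $Z$ are at most $2\epsilon$ in absolute value. Their contribution to $Z$ is centered. Also $\mathbb E[\sigma|\mathcal F_j]=\tanh(X_j+U_j)$. Therefore

$$\mathbb E[r|\mathcal F_j]=\tanh(X_j+U_j)-\tanh X_j-U_j\,\mathrm{sech}^2X_j+O\big(V_j+\epsilon(1+|U_j|)\big).$$

The first three terms are $O(U_j^2)$, so $\|\mathbb E[r|\mathcal F_j]\|_2\le C(V_j+\epsilon)$.

Next we claim that every function $v$ satisfies

$$\mathbb E\,\mathrm{Var}(v|\mathcal F_j)\le Ce^{u-j}\mathcal E(v). \tag{5}$$

Write $\bar v=\mathbb E[v|\sigma,\mathcal F_j]=v_0+v_1\sigma$. The Gaussian Poincaré inequality gives $\|v-\bar v\|_2^2\le e^{u-j}\mathcal E(v)$. Since $\mathrm{sech}^2(a+b)\ge e^{-2|b|}\mathrm{sech}^2a$,

$$\mathbb E\,\mathrm{Var}(\bar v|\mathcal F_j)=\mathbb Ev_1^2\,\mathrm{sech}^2(X_j+U_j)\le C\,\mathbb E\,\mathrm{Var}(\bar v|Y)\le2C\big(\mathcal E(v)+\|v-\bar v\|_2^2\big).$$

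This proves (5).

By duality, $\|d\|_*\le Ce^{-j/2}\|d\|_2$ whenever $\mathbb E[d|\mathcal F_j]=0$. Decomposing $r$ into martingale differences gives

$$\|r\|_*\le C\sum_{j=0}^Je^{-j/2}(V_j+\epsilon)+Ce^{-J/2}\le C\big(N+e^{-u/2}\big).$$

This completes the proof of Proposition 4. ∎

## V. Dissipation in logarithmic time

Fix a profile $q^\circ$, which we call the *cap*, and put $\tilde q=\min(q(u),q^\circ)$. Let $r_z=|\tilde q_z'|/\tilde q_z$, with $0/0=0$. Let $e_m(A)$ be the elementary symmetric polynomial of degree $m$ in $(r_z)_{z\in A}$.

**Lemma 5.** *Whenever $\tilde q_z'\ne0$,*

$$\psi^{-1}(\tilde q_z)-s_z(\tilde q)\ge\frac13\sum_{A\ni z}\lambda_A\,\tilde q^{A\setminus z}e_2(A\setminus z). \tag{6}$$

*Consequently, for almost every $u$,*

$$-\frac{d}{du}\Phi(\tilde q)\ge\sum_A\lambda_A\,\tilde q^Ae_3(A). \tag{7}$$

*Proof.* For numbers $a_y\ge0$, let $\beta_y=a_y/(1+a_y)$. Then

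$$\Big(1+\sum a_y\Big)\sum_{y<y'}\beta_y\beta_{y'}\le\sum_{y<y'}a_ya_{y'}+3\sum_{y<y'<y''}a_ya_{y'}a_{y''}\le3\Big(\prod(1+a_y)-1-\sum a_y\Big).$$

Hence

$$\frac1{1+\sum a_y}-\prod\frac1{1+a_y}\ge\frac13\sum_{y<y'}\beta_y\beta_{y'}\prod\frac1{1+a_y}. \tag{8}$$

Average over independent $a_y=\omega_ye^u$, $y\in A\setminus z$, and use $\mathbb E[\beta_y/(1+a_y)]=|q_y'|$. Since $\psi^{-1}(q_z)\ge\hat s_z$ by Proposition 4, this proves (6) without the cap.

Capping the other coordinates increases the left side of (6) and decreases its right side. Multiplying (6) by $|\tilde q_z'|$ and summing gives (7). ∎

The total dissipation is limited by the entropy. This is one half of the replica formula [21], and we include a short proof.

**Lemma 6.** *We have $\Phi(\mathbf 1)-\min\Phi\le2K\mathcal S$.*

*Proof.* Multiply all strengths by $t\in[0,1]$. Add single-spin observations of strength $v_z+\epsilon_z$ in block $z$, with independent $\epsilon_z$ uniform on $[\eta,2\eta]$. Let $G(t,v)$ be the $\epsilon$-average of $t\xi(\mathbf 1)+\sum_z(v_z+\epsilon_z)-2I/n$, where $I$ is the mutual information with $x$. By [19], $\partial_tG=\mathbb E\xi(R)$ and $\partial_{v_z}G=\mathbb ER_z$, where $R$ is the overlap of $x$ with a posterior sample.

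We use overlap concentration [24]: the variance of $R_z$ at fixed $\epsilon$, averaged over $\epsilon$, tends to zero uniformly for bounded $t,v$. Its hypothesis, concentration of the free energy, follows here from the gauge change and Gaussian concentration. The mean of $R_z$ increases with every $\epsilon_y$. Harris' inequality therefore gives $\partial_tG\ge\xi(\nabla_vG)-o(1)$.

Fix $q\in[0,1)^K$ and let $g(t)=\min_{v\ge0}(G(t,v)-v\cdot q)$. The minimizers stay bounded, since $\partial_{v_z}G\ge\psi(v_z)$, and they satisfy $\nabla_vG\ge q$. Thus

$$g(1)\ge g(0)+\xi(q)-o(1)\ge-\Phi(q)-o(1).$$

On the other hand, $g(1)\le G(1,0)\le2K\mathcal S-\Phi(\mathbf 1)+2K\eta+o(1)$. Let $n\to\infty$ and then $\eta\to0$. ∎

### Proof of Theorem 1

The right side of (7) vanishes unless three blocks of one interaction move together. We show that no design of small entropy can avoid this.

Use no cap. Put $\Delta=(\Phi(\mathbf 1)-\min\Phi)/K\le2\mathcal S$, $y_z=\psi^{-1}(q_z)$ and $s_z=s_z(q)\le y_z$.

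Suppose that the average of $1-q_z(U)$ is at least $\varepsilon$. Then a fraction at least $\varepsilon/2$ of the blocks have $y_z(U)\le a$, where $\psi(a)=1-\varepsilon/2$. Define $b>a$ by

$$\psi(a)\big[\varepsilon(b-a)/2-1\big]=4\ln2+1 .$$

Let $\kappa=\min_{[0,b]}\psi'$, and let $g$ be the projection of the real line onto $[a,b]$. By (1), all $y_z\ge b$ at $u_0=\ln(1-\psi(b))$. Cover $[u_0,U]$ by $m=\lceil U-u_0\rceil$ consecutive unit intervals.

First, $s_z$ stays close to $y_z$. Since $\xi$ is convex along positive directions, at every $u$ we have

$$K\Delta\ge\Phi(q)-\Phi(\psi(s))\ge\sum_z\int_{s_z}^{y_z}(y-s_z)\psi'(y)\,dy\ge\frac\kappa2\sum_z\big(g(y_z)-g(s_z)\big)^2. \tag{9}$$

Call block $z$ *active* on an interval if $g(y_z)$ falls by at least $1/m$ there. By (1), $r_z\ge\kappa/(em)$ throughout that interval. Let $D$ be the total fall of $g(s_z)$ during active intervals, averaged over $z$. The inactive intervals lower $g(y_z)$ by at most one in total. So (9) gives

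$$D\ge\varepsilon(b-a)/2-1-2m\sqrt{2\Delta/\kappa}. \tag{10}$$

For an upper bound, let $n_A$ be the number of active blocks in $A$. When $g(s_z)$ moves, $q_z\ge\psi(a)$. Also $q_z|s_z'|\le\sum_{A\ni z}\lambda_Aq^Ae_1(A)$. Therefore

$$K\psi(a)D\le\int\sum_A\lambda_Aq^A\,n_Ae_1(A)\,du .$$

If $n_A\ge3$, then $3e_3(A)\ge e_1(A)\binom{n_A-1}2(\kappa/em)^2$. In all cases, therefore,

$$n_Ae_1(A)\le2e_1(A)+9(em/\kappa)^2e_3(A).$$

The integral of $\sum_A\lambda_Aq^Ae_1(A)$ is the fall of $\xi(q)$. It is at most $2K\ln2$, because $\Phi(q)$ decreases. By (7), the corresponding integral with $e_3$ is at most $K\Delta$. Hence

$$\psi(a)D\le4\ln2+9e^2m^2\Delta/\kappa^2 .$$

With (10) and the choice of $b$, this forces $m\sqrt\Delta\ge c(\varepsilon)$. So the average of $1-q_z(u)$ stays below $\varepsilon$ for $e^u\le c\exp(c/\sqrt{\mathcal S})$. Replacing $\varepsilon$ by $\varepsilon/e$ and using (2) proves the theorem. ∎

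### Proof of the Corollary

The entropy $\mathcal S(\theta)$ of the design $\theta\xi$ is convex in $\theta$, with $\mathcal S(0)=\ln2$. At finite $n$ its derivative is $-(\xi(\mathbf 1)-\mathbb E\xi(R))/2K$. At $\theta=1-30\delta$, this gives $29\delta\ln2\le\mathcal S(\theta)\le22\delta$.

Comparing the derivative with the chord from $\theta$ to $1$ gives, in the limit,

$$1-\frac{\mathbb E\xi(R)}{\xi(\mathbf 1)}\ge\frac{29\ln2-1}{30(1+\delta)\ln2}>0.9 .$$

By Bayes' rule, $R$ has the law of the overlap of two independent posterior samples.

For the dynamics, (7) gives $\theta(\xi(\mathbf 1)-\xi(q))\le\sum_z(\chi(1)-\chi(q_z))$, and we have $\xi(\mathbf 1)/K\ge2(\ln2-\delta)$. The preceding proof, with a small absolute $\varepsilon$, yields $1-\xi(q)/\xi(\mathbf 1)\le1/(10e)$ for $e^u\le c\exp(c/\sqrt\delta)$. By (8), $\mathbb E\xi(\mathcal C(e^u\mathsf T))\ge\xi(q(u))$. The argument of (2) finishes the proof. ∎

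## VI. Front velocity as a function of the gap

On the chain, (6) implies

$$\psi^{-1}(\tilde q_z)-s_z(\tilde q)\ge\frac1{3w}\sum_{r:\,z\in W_r}\lambda_r\tilde Q_r^{p-3}(\tilde Q_r')^2 \tag{11}$$

at moving coordinates. In this section $\lambda=\lambda_c-\delta$, and constants depend only on $p$ and $\eta$.

### A. Upper bound in Theorem 2

We use Theorem 1 of [5]. Let $f$ be nondecreasing and $C^1$, and let $g$ be strictly increasing and $C^2$. Suppose both are nonnegative and $f\circ g$ maps $[0,x_{\max}]$ into itself. Start the recursion

$$x_z\leftarrow\frac1w\sum_{r:\,z\in W_r}f\Big(\frac1w\sum_{z'\in W_r}g(x_{z'})\Big)$$

at $x_{\max}$. For large $w$, uniformly in $L$, its limit exceeds the largest minimizer of $xg(x)-\int_0^xg-\int_0^{g(x)}f$ by an arbitrarily small amount.

Take $f(y)=\lambda y^{p-1}$ and $g=\psi+\kappa$. This potential is at least $\delta\psi(x)^p/p-C\kappa$, and it is nonpositive at zero. Choosing $\kappa=c\delta$, we obtain by monotonicity, for $w\ge w_0(\delta)$,

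$$\max_zq_z>\eta/2\quad\Longrightarrow\quad\max_z\big[q_z-\psi(s_z(q))\big]\ge c\delta. \tag{12}$$

Let $\Gamma(u)=w^{-1}\sum_z\int\nu(\omega e^u)\rho_z(d\omega)$. The function $\nu$ is subadditive, so $N_z\le C\Gamma$. The standard deviation of $e^{-a\mathsf T}$ is at most $\nu(a)$. So each window average of $\mathcal C(e^u\mathsf T)$ has variance at most $\Gamma^2$, and $\hat s_z-s_z(q)\le C\Gamma^2$. Proposition 4 now gives

$$q_z-\psi(s_z(q))\le C\big(\Gamma^2+e^{-u}\big).$$

By (12), $\Gamma(u)\ge c\sqrt\delta$ as long as $u\ge\ln(C/\delta)$ and $\max_zq_z>\eta/2$. But $\int\Gamma\,du\le3L/w$. With (2), this proves $\ln\tau_\eta\le CL/(w\sqrt\delta)$.

The iterates $q^t$ of state evolution decrease, and $q^t_z-\psi(s_z(q^t))\le Cw^{-1}\sum_y(q_y^{t-1}-q_y^t)$. By (12), each iteration lowers $\sum_yq_y$ by $c\delta w$ until $\max_zq_z\le\eta/2$. This gives the stated number of iterations.

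### B. Lower bound in Theorem 2

Take a constant cap $q^\circ\in[q_c/2,q_c]$. Use the weights $\pi_r=e^{-\delta|r-r_0|/w}$, where $r_0$ is the middle window, and define

$$E(u)=\sum_r\pi_r\Big[\frac1w\sum_{z\in W_r}\chi(\tilde q_z)-\frac{\lambda_c}p\tilde Q_r^p-\varphi(q^\circ)\Big],\qquad \mathcal D(u)=\int_{-\infty}^u\sum_r\pi_r\tilde Q_r^{p-3}|\tilde Q_r'|^3 .$$

By (1), both vanish for $u\le u_0=\ln(1-q_c)$.

Differentiate $E$ and apply (11). The weights of overlapping windows differ by a factor $1+O(\delta)$, and $\lambda_c-\lambda=\delta$. These two discrepancies cost at most $C_0\delta\sum_r\pi_r|\tilde Q_r'|$, with $C_0$ independent of the cap. The positions within $w$ of the ends cost at most $C\beta$ after integration, where $\beta=we^{-\delta L/2w}$.

Put $\hat\varphi(q)=\varphi(q)+C_0\delta q$. Integrating and using the convexity of $\chi$, we get

$$\sum_r\pi_r\big[\hat\varphi(\tilde Q_r)-\hat\varphi(q^\circ)\big]+c\mathcal D\le C\beta .$$

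Choose $q^\circ$ to minimize $\hat\varphi$ on $[q_c/2,q_c]$, so that $\hat\varphi(q^\circ)\le C_0\delta$. For small $\delta$, the bracket is nonnegative above $q_c/2$, at least $c$ on $[q_c/4,q_c/2]$, and at least $-C_0\delta$ below $q_c/4$.

Let $G$ equal one below $q_c/4$ and zero above $q_c/2$, and be linear in between. Set

$$I=\sum_r\pi_r\mathbf 1\{q_c/4\le\tilde Q_r\le q_c/2\},\qquad X=\frac\beta\delta+\sum_r\pi_rG(\tilde Q_r).$$

We have shown that $I+\mathcal D\le C\delta X$.

For any $a>0$, the inequality $|v|\le a+|v|^3/a^2$ gives $X'\le CaI+Ca^{-2}\mathcal D'$. Take $a$ to be a large constant times $\sqrt\delta$ and integrate:

$$X(u)\le\frac\beta\delta+C\delta^{3/2}\int_{u_0}^uX+\frac12X(u).$$

Gronwall's lemma gives $X(u)\le2(\beta/\delta)\exp[C\delta^{3/2}(u-u_0)]$.

At $u=\ln(\tau_\eta/\eta)$, (2) shows that all $Q_r\le2\eta<q_c/4$. So $X\ge cw/\delta$, and

$$\frac{\delta L}{2w}\le C+C\delta^{3/2}(u-u_0).$$

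For $L\ge Cw/\delta$ this is the lower bound. ∎

## VII. The role of the annealing schedule

We now prove Theorem 3. Constants may depend on $p$, $B$ and $\gamma$. For any cap, (11) gives

$$\Phi(q^\circ)-\min\Phi\ge\frac13\int\sum_r\lambda_r\tilde Q_r^{p-3}|\tilde Q_r'|^3\,du. \tag{13}$$

We will take the cap to be the equilibrium profile at a slightly later stage of the annealing.

### A. The free energy budget

Write $\Phi_\theta$ and $Q^*_r(\theta)$ along the schedule, and let $\lambda=\lambda_c+\delta$. By convexity of $\chi$, $\Phi_\theta(q)\ge\sum_r\varphi(Q_r)-Cw$. Also $\min\Phi_\theta\le0$. So at each stage, at most $Cw$ windows have $Q_r^*\in[q_c/4,q_c/2]$.

Testing each later potential on the current minimizer and summing gives

$$\sum_rm_r\le-p\min\Phi_1\le Cw,\qquad m_r=\int_0^1Q^*_r(\theta)^p\,d\lambda_r(\theta).$$

Since $Q_r^*$ is nondecreasing,

$$(\lambda-\lambda_r(\theta))\,Q_r^*(\theta)^p\le m_r. \tag{14}$$

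Define

$$\epsilon_r=\Big[\frac1w\sum_{r'}e^{-|r-r'|/w}\big(m_{r'}+\mathbf 1\{r'\le Bw\}\big)\Big]^{(p-1)/p}.$$

Then $\epsilon_r\le C$ and $\sum_r\epsilon_r^p\le Cw$. On overlapping windows, $\epsilon$ changes by at most a factor $e$.

### B. The tail of the front

**Lemma 7.** *There is a constant $d\in(0,q_c/4)$ with the following property. If $\theta<\theta'$ and $Q^*(\theta')-Q^*(\theta)\le d$ in every window, then $Q_r^*(\theta')\le C(Q^*_r(\theta)+\epsilon_r)^\gamma$ for all $r$.*

*Proof.* Write $Q=Q^*(\theta)$, $D=Q^*(\theta')-Q$ and $P=Q+\epsilon+\zeta$, with a constant $\zeta\in(0,1]$. Let $\mathsf W$ be the substochastic matrix with entries $|W_r\cap W_{r'}|/w^2$.

By (14) and Jensen's inequality, $\mathsf W[(\lambda-\lambda(\theta))Q^{p-1}]\le C\epsilon$. The window average of $b$ is also at most $C\epsilon$. On the relevant range, $\psi(s)\ge cs$ and $\psi'\le1$. The fixed point equations at $\theta$ and $\theta'$ therefore give

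$$\mathsf W[P^{p-1}]\le CP,\qquad D\le C\,\mathsf W\big[D^{p-1}+P^{p-2}D\big]+C\epsilon .$$

Let $k=\max_rD_r/P_r^\gamma$, and suppose $k\le1$. Then $D^{p-1}\le k^2P^{\gamma(p-1)}$. Since $p-2+\gamma^2\ge\gamma(p-1)$, we also have

$$P^{p-2}D\le d^{1-\gamma}P^{p-2+\gamma^2}\le Cd^{1-\gamma}P^{\gamma(p-1)} .$$

Jensen's inequality gives $\mathsf W[P^{\gamma(p-1)}]\le CP^\gamma$. Because $D\le d$, the term $C\epsilon$ may be replaced by $\min(d,C\epsilon)\le Cd^{1-\gamma}P^\gamma$. Hence

$$k\le C_1\big(k^2+d^{1-\gamma}\big),$$

with $C_1\ge1$ independent of $d$ and $\zeta$.

For small $d$, this excludes the value $k=1/(2C_1)$. Now $k\le d$ at $\zeta=1$, and $k$ is continuous in $\zeta$. So $k<1$ for all $\zeta$. Let $\zeta\to0$. ∎

### C. A slow stage

The path $q^*(\theta)$ is left-continuous, and its right limit also minimizes $\Phi_\theta$. Suppose that some window jumps by more than $d/4$ at $\theta$. By the fixed point equations, a window with $\lambda_r(\theta)>0$ jumps by at least $cd$. Take the right limit as the cap. Then (13) shows that $\tilde Q_r$ never moves, so $\tau_\eta=\infty$ for $\eta<cd$.

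Otherwise, choose stages $0=\theta_0<\theta_1<\dots$ ending at $1$, such that the largest increment of a window lies in $[d/2,d]$ at each step. The last step may be smaller. Every window that ends above $q_c/2$ lies in $[q_c/4,q_c/2]$ at one of these stages. By subsection A, there are at least $c/\delta$ steps.

Put $q^j=q^*(\theta_{j+1})$ and $g_j=\Phi_{\theta_j}(q^j)-\Phi_{\theta_{j+1}}(q^j)$. Since $\min\Phi_\theta$ decreases, $g_j$ bounds the left side of (13) for the design $\theta_j$ with cap $q^j$. Lemma 7 and Hölder's inequality give

$$\sum_jg_j\le C\sum_r\int(Q_r^*+\epsilon_r)^{\gamma p}\,d\lambda_r+Cw\le Cw^\gamma L^{1-\gamma}.$$

Let $\mathcal N_j$ be the set of windows that rise by at least $d/4$ in step $j$. The increments of adjacent windows differ by at most $1/w$, so $|\mathcal N_j|\ge cw$, except possibly in the last step. Each window belongs to at most $4/d$ of these sets. Averaging over the steps, we find $j$ with $|\mathcal N_j|\ge cw$ and

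$$g_j+\sum_{r\in\mathcal N_j}m_r\le Cw\delta^\gamma .$$

On $\mathcal N_j$ we have $Q_r^*(\theta_{j+1})\ge d/4$. The definition of $g_j$ and (14) then give $\sum_{r\in\mathcal N_j}(\lambda-\lambda_r(\theta_j))\le Cw\delta^\gamma$. For small $\delta$, it follows that $\sum_{r\in\mathcal N_j}\lambda_r(\theta_j)\ge cw$.

Run the dynamics of the design $\theta_j$, with cap $q^j$ and $\eta\le d/24$. Assume $\tau_\eta<\infty$. By (1) and (2), each $\tilde Q_r$ with $r\in\mathcal N_j$ falls by at least $d/4-3\eta\ge d/8$ between $u=\ln\eta$ and $u=\ln(\tau_\eta/\eta)$. Hölder's inequality in (13) gives

$$Cw\delta^\gamma\ge\frac{cw}{\ln^2(\tau_\eta/\eta^2)} .$$

This proves Theorem 3. ∎

## VIII. Conclusions

For dense Ising inference problems at the Bayes-optimal temperature, in the limit of large blocks, we have reached three conclusions.

- Small entropy forces slow Monte Carlo relaxation. No choice of geometry, seed or interaction order beats $\exp(c/\sqrt{\mathcal S})$.
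- A free end does equilibrate the $p$-spin chain just below threshold, in a number of sweeps independent of $n$. The wave moves in logarithmic time, and its speed is of order $\sqrt\delta$.
- On a seeded chain of length of order $w/\delta$, every monotone annealing of the window strengths meets a relaxation time larger than any power of $1/\delta$.

The agreement between Monte Carlo and iterative inference found in [1] therefore does not extend to these disordered systems.

Our theorems concern equilibrium relaxation. They do not bound the running time of a decoder that stays far from equilibrium or works at a mismatched temperature. The exponent $1/2$ is sharp for the speed in Theorem 2, but we have not shown that it is optimal in Theorems 1 and 3. Sparse graphs and the exact constant in the speed also remain open.
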